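\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}

\title{A Monotonicity Proof for Collocated Adaptive Control of Underactuated Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Romano, Pucci and Nori extended the Slotine--Li adaptive controller to the actuated joints of an underactuated mechanical system. They proved local stability and, for bounded unactuated velocities, convergence of the tracking error. This note gives a short, self-contained proof of their theorem. The key point is that a quadratic measure of the tracking error is the difference of two nonnegative, nonincreasing functions of time, so it has a limit, which can only be zero. Neither Barbalat's lemma, nor input-output theory, nor a bound on the regressor is needed. Under the original modeling assumptions, the stability estimate holds as long as the closed-loop solution is defined, and the error converges along every solution defined for all time, whether or not its unactuated velocities are bounded.
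\end{abstract}

\section{Introduction}

A mechanical system with fewer actuators than degrees of freedom cannot follow an arbitrary trajectory. A common objective is then to control only the actuated, or \emph{collocated}, coordinates and to leave the \emph{noncollocated} ones free~\cite{Spong1998}. This note concerns the analysis of such a controller when the parameters of the model are unknown.

For fully actuated systems, the reference design is that of Slotine and Li~\cite{Slotine1988}, and two analyses of it are classical. Ortega and Spong~\cite{Ortega1989} show that a filtered error is square integrable, and then use a theorem on stable linear filters~\cite{Desoer1975}. Spong, Ortega and Kelly~\cite{Spong1990} construct a Lyapunov function for the whole error state, which also gives stability in the sense of Lyapunov.

Underactuation makes the design harder, since eliminating the noncollocated accelerations destroys linearity in the parameters. Romano, Pucci and Nori~\cite{Romano2014} overcame this without measuring accelerations: they keep the full model and generate a reference velocity for the unactuated joints as well. Fictitious inputs also appear in the later design of Gnucci and Marino~\cite{Gnucci2021}. The proof in~\cite{Romano2014} adapts the Lyapunov function of~\cite{Spong1990} and applies Barbalat's lemma to its derivative. It therefore needs a bound on the second derivative, which involves all the nonlinear terms of the plant and of the controller.

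We prove the main theorem of~\cite{Romano2014} from two first-order differential inequalities. The only fact about limits that we need is that a nonnegative, nonincreasing function has one. The ingredients are classical: the storage function of~\cite{Slotine1988}, the cascade viewpoint of~\cite{Ortega1989}, and a strict quadratic Lyapunov function for a damped oscillator, of the kind found in textbooks~\cite{Khalil2002}. Obtaining a limit from two monotone quantities is the deterministic form of an argument of Robbins and Siegmund~\cite{Robbins1971}. The contribution is to combine them so that stability and convergence come from one computation, with no auxiliary convergence lemma.

Section~\ref{sec:background} recalls the model and the result of~\cite{Romano2014}. Section~\ref{sec:main} states the theorem and a separate complement on the existence of solutions. Section~\ref{sec:comparison} compares the argument with earlier ones. Proofs are collected in the Appendix.

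\section{Background}
\label{sec:background}

\subsection{Notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector, or the induced norm of a matrix.
\item The system has $n$ degrees of freedom. The first $k\geq 1$ are unactuated and the last $m=n-k$ are actuated.
\item For a vector or matrix with $n$ rows, the subscripts $n$ (noncollocated) and $c$ (collocated) select the first $k$ and the last $m$ rows.
\item $S:=(I_k \;\; 0_{k\times m})$, and $(u,v)$ is the column vector obtained by stacking $u$ and $v$.
\end{itemize}

\subsection{System modeling and properties}

The plant is
\begin{equation}
\label{eq:plant}
M\ddot q+C\dot q+g+F_v\dot q+F=\tau,\qquad \tau=(0_k,\bar\tau).
\end{equation}
Here $M(q,\pi)$ is the continuously differentiable inertia matrix, $C(q,\dot q,\pi)$ the Coriolis matrix, $g(q,\pi)$ the gravity torque, $F_v(\pi)$ the positive definite viscous friction matrix, and $F(q,\dot q,\pi)$ the remaining friction. The input is $\bar\tau\in\mathbb R^m$, and the constant vector $\pi\in\mathbb R^p$ of base parameters is unknown. We number the hypotheses as in~\cite{Romano2014}.

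\begin{property}
\label{p:M}
$M$ is symmetric, and $\lambda_1I_n\leq M(q,\pi)\leq\lambda_2I_n$ for all $q$, where $\lambda_1,\lambda_2>0$ may depend on $\pi$.
\end{property}

\begin{property}
\label{p:skew}
$x^\top(\dot M-2C)x=0$ for every $x\in\mathbb R^n$.
\end{property}

\begin{property}
\label{p:C}
$|C(q,\dot q,\pi)|\leq\lambda_0|\dot q|$ for a constant $\lambda_0$.
\end{property}

\begin{property}
\label{p:g}
$|g(q,\pi)|\leq\gamma_0$ for a constant $\gamma_0$.
\end{property}

\begin{property}
\label{p:Y}
The model is linear in its parameters, with a regressor $Y(\cdot)\in\mathbb R^{n\times p}$: for all $\theta\in\mathbb R^p$ and $\xi,\alpha\in\mathbb R^n$,
\begin{align*}
Y(q,\dot q,\xi,\alpha)\theta={}&M(q,\theta)\alpha+C(q,\dot q,\theta)\xi+g(q,\theta)\\
&+F_v(\theta)\xi+F(q,\dot q,\theta).
\end{align*}
\end{property}

\begin{assumption}
\label{a:r}
The reference $r:[0,\infty)\to\mathbb R^m$ is twice differentiable, and $r,\dot r,\ddot r$ are bounded.
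\end{assumption}

\subsection{A known adaptive control result}
\label{sec:known}

The controller of~\cite{Romano2014} has states $\xi\in\mathbb R^n$ and $\hat\pi\in\mathbb R^p$. Set
\begin{gather*}
e:=q_c-r,\qquad s:=\dot q-\xi,\qquad \tilde\pi:=\hat\pi-\pi,\\
\widehat M_n:=SM(q,\hat\pi)S^\top.
\end{gather*}
The control laws are
\begin{subequations}
\label{eq:laws}
\begin{align}
\bar\tau&=Y_c(q,\dot q,\xi,\dot\xi)\hat\pi-Ks_c,\label{eq:torque}\\
\dot{\hat\pi}&=-\Gamma Y^\top(q,\dot q,\xi,\dot\xi)s,\label{eq:update}\\
\dot\xi_n&=\widehat M_n^{-1}\big[K_ns_n-Y_n\big(q,\dot q,\xi,(0_k,\dot\xi_c)\big)\hat\pi\big],\label{eq:xin}\\
\dot\xi_c&=\ddot r-\Lambda_1\dot e-\Lambda_2e.\label{eq:xic}
\end{align}
\end{subequations}
All gains are constant, symmetric and positive definite. Moreover, $K,\Lambda_1,\Lambda_2\in\mathbb R^{m\times m}$ and $K_n\in\mathbb R^{k\times k}$ are diagonal.

At $\hat\pi=\pi$, Property~\ref{p:M} gives $\widehat M_n\geq\lambda_1I_k$. By continuity, the laws are well defined on an open neighborhood of the set $\{\tilde\pi=0\}$. A \emph{solution} is a locally absolutely continuous function $(q,\dot q,\xi,\hat\pi)$ on an interval $[0,T)$, $T\leq\infty$, along which $\widehat M_n$ is invertible and which satisfies \eqref{eq:plant}--\eqref{eq:laws} almost everywhere. Relations between derivatives are understood in the same sense.

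Under Properties~\ref{p:M}--\ref{p:Y} and Assumption~\ref{a:r}, Theorem~1 of~\cite{Romano2014} makes two assertions.
\begin{enumerate}
\item[(A)] For a suitable integration constant $\beta\in\mathbb R^m$, the equilibrium $(\int_0^te,e,s,\tilde\pi)=(\beta,0,0,0)$ is locally stable.
\item[(B)] If also $|\dot q_n(t)|<\delta$ for some $\delta$ and all $t\geq0$, then $e(t)\to0$.
\end{enumerate}

\section{Main theoretical results}
\label{sec:main}

Define
\begin{equation}
\label{eq:y}
y:=\Lambda_2^{-1}(\dot r-\xi_c-\Lambda_1e),\qquad z:=(y,e,s,\tilde\pi).
\end{equation}
The law~\eqref{eq:xic} says that $\dot y=e$. Hence $y=\int_0^te-\beta$ with $\beta:=-y(0)$. This is the constant used in~\cite{Romano2014}, and the equilibrium in (A) is $z=0$.

\begin{theorem}
\label{th:main}
Let Properties~\ref{p:M}, \ref{p:skew}, \ref{p:Y} and Assumption~\ref{a:r} hold. There is a constant $c\geq1$, depending only on $\lambda_1,\lambda_2$ and the gains, such that every solution of \eqref{eq:plant}--\eqref{eq:laws} on $[0,T)$ satisfies:
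\begin{enumerate}
\item[i)] $|z(t)|\leq c\,|z(t_0)|$ whenever $0\leq t_0\leq t<T$;
\item[ii)] if $T=\infty$, then $e(t)\to0$ and $y(t)\to0$.
\end{enumerate}
\end{theorem}

Appendix~A contains the whole proof. Item i) gives (A). Item ii) gives (B), whose hypothesis concerns a solution defined for all $t\geq0$. The bound $\delta$ and Properties~\ref{p:C} and~\ref{p:g} are not used.

Stability, here as in (A), has to be understood on the interval where the solution exists, because the hypotheses of~\cite{Romano2014} restrict neither the sign nor the growth of $F$. For instance, take $n=2$, $k=p=1$, $\pi>0$, $M=F_v=\pi I_2$, $C=0$, $g=0$ and $F=(-\pi\dot q_n^3,0)$. Then $\ddot q_n=\dot q_n^3-\dot q_n$ whatever the input. This escapes in finite time if $\dot q_n(0)>1$, even when $z(0)=0$.

Continuation of solutions is left implicit in~\cite{Romano2014}. The next lemma supplies it, and plays no part in the proof of Theorem~\ref{th:main}. It uses the invertibility of $\widehat M_n$ near $\tilde\pi=0$, on which~\cite{Romano2014} also relies, in the following form: for some $\rho>0$,
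\begin{equation}
\label{eq:rho}
\det\widehat M_n\neq0\quad\text{for all $q$, whenever }|\tilde\pi|\leq\rho.
\end{equation}
This holds when Property~\ref{p:M} is valid for all parameter vectors near $\pi$, since a principal submatrix of a positive definite matrix is positive definite. In particular, for revolute joints $M$ is periodic in $q$, so $|M(q,\theta)|\leq L|\theta|$ for some $L$, and one may take $\rho=\lambda_1/(2L)$.

\begin{lemma}
\label{lem:existence}
In the setting of Theorem~\ref{th:main}, let $Y$ be continuous and let~\eqref{eq:rho} hold. Every initial condition with $|z(0)|\leq\rho/c$ admits a maximal solution. Any such solution has $T=\infty$, and hence $e(t)\to0$, in each of these cases:
\begin{enumerate}
\item[i)] $\dot q_n$ is bounded on $[0,T)$;
\item[ii)] Properties~\ref{p:C} and~\ref{p:g} hold, and $|F(q,\dot q,\pi)|\leq f_0(1+|\dot q|)$ for a constant $f_0$.
\end{enumerate}
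\end{lemma}

See Appendix~B for the proof. Case i) covers the reading of (B) in which the velocity bound is assumed only while the solution exists. Case ii) assumes nothing about $\dot q_n$, and includes the two-link model with $F\equiv0$ used in~\cite{Romano2014}.

\section{Comparison with existing proofs}
\label{sec:comparison}

The proof of Theorem~\ref{th:main} uses the Slotine--Li function $W$ and a positive definite quadratic form $U$ in $(y,e)$. For a suitable $\varepsilon>0$, both $W$ and $V=W+\varepsilon U$ are nonincreasing, and $V$ decreases at a rate at least proportional to $U$. Stability follows from $V$ alone. Convergence follows by subtracting $W$ from $V$.

\emph{The original proof.} In~\cite{Romano2014}, the derivative of the Lyapunov function is arranged into a semidefinite block form, the second derivative is stated to be bounded, and Barbalat's lemma is applied. The middle step is not written out there. Verifying it means bounding $\dot s$, and therefore $\xi$, $\widehat M_n^{-1}$, $\dot\xi$, and the Coriolis, gravity and friction terms at both the true and the estimated parameters. None of these three steps occurs in Appendix~A.

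\emph{The input-output proof.} The argument of~\cite{Ortega1989} for full actuation is the closest to ours, and it can be transferred to~\eqref{eq:laws}. It shares our first step. It then invokes the theorem that a stable, strictly proper filter maps square integrable inputs to outputs tending to zero~\cite{Desoer1975}. That theorem rests on convolution estimates, and Lyapunov stability needs a further bound. Here the single inequality~\eqref{eq:V} replaces both.

\emph{Variants of Barbalat's lemma.} One could also shorten the original proof by showing that $e$ is square integrable with bounded derivative, and then applying Tao's lemma~\cite{Tao1997,Farkas2016}. Like the input-output route, this would dispense with the bound $\delta$, but it still needs a separate convergence lemma. Karafyllis and Chaillet~\cite{Karafyllis2020} give general criteria involving two Lyapunov-like functions. Their first requires the dissipation rate to be nonincreasing, which $U$ need not be. Their second relies on an extension of Barbalat's lemma.

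\section{Conclusion}

The theorem of Romano, Pucci and Nori follows from the monotonicity of two quadratic functions along the closed-loop solutions. For convergence of the tracking error, a bound on the noncollocated velocities matters only as a way to exclude finite escape. The controller remains local, because $\widehat M_n$ must stay invertible. Convergence of $s$ or $\hat\pi$ and boundedness of the torque are not part of the original statement, and are not claimed here.

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{th:main}}

Write $Y=Y(q,\dot q,\xi,\dot\xi)$ and $D=\operatorname{diag}(K_n,K)$, and let $\kappa>0$ be the least eigenvalue of $K$.

\emph{The first monotone function.} By Property~\ref{p:Y}, $Y\hat\pi$ is affine in $\dot\xi$ with slope $M(q,\hat\pi)$, so~\eqref{eq:xin} says that $Y_n\hat\pi=K_ns_n$. Together with~\eqref{eq:torque}, this gives $\tau=Y\hat\pi-Ds$. Subtracting $Y\pi$ from both sides of~\eqref{eq:plant} yields
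\[
M\dot s+(C+F_v)s=Y\tilde\pi-Ds.
\]
Let $W:=\frac12s^\top Ms+\frac12\tilde\pi^\top\Gamma^{-1}\tilde\pi$. By Property~\ref{p:skew} and~\eqref{eq:update},
\begin{equation}
\label{eq:W}
\begin{split}
\dot W&=-s^\top(F_v+D)s+s^\top Y\tilde\pi-\tilde\pi^\top Y^\top s\\
&\leq-\kappa|s_c|^2.
\end{split}
\end{equation}

\emph{The second monotone function.} Put $w:=e+\Lambda_1y$. From~\eqref{eq:y} and $\dot y=e$ we get
\[
\dot e=s_c-\Lambda_1e-\Lambda_2y,\qquad \dot w=s_c-\Lambda_2y.
\]
The form $U:=\frac12|e|^2+\frac12|w|^2+y^\top\Lambda_2y$ is positive definite in $(y,e)$, and
\begin{align*}
\dot U&=e^\top\dot e+w^\top\dot w+2e^\top\Lambda_2y\\
&=-e^\top\Lambda_1e-y^\top\Lambda_1\Lambda_2y+(e+w)^\top s_c.
\end{align*}
As $\Lambda_1,\Lambda_2$ are diagonal and positive, the first two terms of the last line form a negative definite form in $(y,e)$. Their sum is thus at most $-2aU$, for some $a>0$ depending only on $\Lambda_1,\Lambda_2$. Since $|e+w|^2\leq4U$, the third term is at most $2\sqrt U\,|s_c|\leq aU+|s_c|^2/a$. In view of~\eqref{eq:W}, the function $V:=W+a\kappa U$ satisfies
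\begin{equation}
\label{eq:V}
\dot V\leq-a^2\kappa\,U.
\end{equation}

\emph{Proof of i).} By Property~\ref{p:M}, $c_1|z|^2\leq V\leq c_2|z|^2$, where $c_1,c_2>0$ depend only on $\lambda_1,\lambda_2$ and the gains. Since $V$ is nonincreasing, i) holds with $c=\sqrt{c_2/c_1}$.

\emph{Proof of ii).} Both $V$ and $W$ are nonnegative and nonincreasing, so $U=(V-W)/(a\kappa)$ has a limit. If this limit were positive, \eqref{eq:V} would drive $V$ below zero. Hence $U\to0$, that is, $(y,e)\to0$. \hfill$\square$

\subsection*{B. Proof of Lemma~\ref{lem:existence}}

On the open set $\Omega=\{\det\widehat M_n\neq0\}$, the closed loop is an explicit differential equation for $(q,\dot q,\xi,\hat\pi)$. Its right-hand side is continuous in the state, measurable in $t$, and bounded uniformly in $t$ on compact subsets of $\Omega$. For such an equation maximal solutions exist, and one with $T<\infty$ cannot remain in a compact subset of $\Omega$~\cite[Sec.~I.5]{Hale1980}.

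Suppose that $T<\infty$. Theorem~\ref{th:main} gives $|z|\leq\rho$, so $|\tilde\pi|\leq\rho$ and $\dot q_c=\dot r+s_c-\Lambda_1e-\Lambda_2y$ is bounded.

\emph{Case i).} Now $\dot q$ is bounded on $[0,T)$, and so are $q$ and $\xi=\dot q-s$. By~\eqref{eq:rho}, the solution remains in a compact subset of $\Omega$, a contradiction.

\emph{Case ii).} It suffices to bound $\dot q$ on $[0,T)$. We split the velocity as in classical Routh reduction. Let
\[
P:=S^\top(SMS^\top)^{-1}SM,\qquad v:=P\dot q,\qquad u:=\dot q-v.
\]
Then $v_c=0$ and $SMu=0$, so $v^\top\tau=v^\top Mu=\dot v^\top Mu=0$. Since $PS^\top=S^\top$ and $|P|\leq\lambda_2/\lambda_1$, the vector $u=(I_n-P)(0_k,\dot q_c)$ is bounded. Consider
\[
H:=\tfrac12v^\top Mv=v^\top M\dot q-\tfrac12v^\top Mv.
\]
Differentiate the last expression, and use~\eqref{eq:plant} and the identity $\dot M=C+C^\top$, which follows from Property~\ref{p:skew}:
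\begin{align*}
\dot H&=v^\top(\dot M\dot q+M\ddot q)-\tfrac12v^\top\dot Mv\\
&=v^\top(C^\top u-g-F_v\dot q-F).
\end{align*}
The growth bounds on $C$, $g$ and $F$, with $|\dot q|\leq|v|+|u|$ and $\lambda_1|v|^2\leq2H$, give $\dot H\leq c_3(1+H)$ for a constant $c_3$. Thus $H$, and with it $\dot q$, is bounded on $[0,T)$, and case i) applies. \hfill$\square$

\end{document}
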